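\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\title{A Quantum Interior Point Method without Condition Numbers\\ for Smoothed LPs and SDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum interior point method whose running time depends on no condition number and is polylogarithmic in the precision. The constraint matrices are arbitrary, while the objective and right-hand side carry Gaussian noise of size $1/\rho$ relative to the solution. For sparse constraints the expected time in the QRAM model is $\Ot(\rho n^{1.5})$ for LPs, where the exact optimal basis is found, and $\Ot(\rho n^{3})$ for SDPs with $\Theta(n^2)$ constraints. The best published classical bounds are $n^{2.25+o(1)}$ and $n^{4.5+o(1)}$. The main ingredient is a bound on the density of small singular values of the Newton matrix, valid for every choice of constraints and along the whole central path. We also prove that for $\rho=O(\sqrt{\log n})$, a classical LP solver that accesses the constraints through matrix-vector products needs $\Omega(n)$ products, and hence quadratic time.
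\end{abstract}

\section{Introduction}

Interior point methods are the standard way to solve linear and semidefinite programs to high precision. They spend nearly all their time on linear systems, which makes them a natural target for quantum linear algebra.

A semidefinite program (SDP) is given by symmetric $n\times n$ matrices $A^{(1)},\dots,A^{(m)},B$ and a vector $c\in\R^m$. With $\A x=\sum_k x_kA^{(k)}$, the primal and dual problems are
\[
\min\{c^Tx \mid \A x\succeq B\},\qquad \max\{\Tr(BY)\mid \A^TY=c,\ Y\succeq0\}.
\]
A linear program (LP) is the case where all matrices are diagonal. An \emph{optimal pair} is a feasible $(x,Y)$ with $\Tr((\A x-B)Y)=0$. We write $N$ for the dimension of the space of pairs, so $N=m+n$ for LPs and $N=m+n(n+1)/2$ for SDPs.

Classically, LPs with $m=\Theta(n)$ can be solved in time $n^{\omega+o(1)}$ \cite{CLS21,LP26}, where $\omega\le 9/4$ is the matrix multiplication exponent \cite{O26}. SDPs with $m=\Theta(n^2)$ can be solved in time $n^{4.5+o(1)}$ \cite{HJSTZa,SZ26}. We know of no better bounds in these regimes for general sparse constraints. Even for one general sparse linear system with polynomial condition number, the best known time is quadratic in the dimension \cite{K26}.

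Kerenidis and Prakash \cite{KP18} proposed to solve each Newton system with a quantum linear system solver and to read out the solution by tomography. They state running times $\Ot(n^{1.5}\mu\kappa^3/\xi^2)$ for LPs and $\Ot(n^{2.5}\mu\kappa^3/\xi^2)$ for SDPs. Here $\mu$ is the overhead of accessing the matrices, $\xi$ is the error allowed in the constraints, and $\kappa$ bounds the condition numbers met along the way. They conclude that there is a speedup when $\kappa$ is small.

This hypothesis has been the main obstacle since. Their $\kappa$ in general diverges as the duality gap closes. Later methods improve feasibility and precision but keep a polynomial dependence on some condition number \cite{ANTZ,HJSTZb,MFT22,SOC26}, and resource estimates identify conditioning and tomography as leading costs \cite{D23}. Apers and Gribling \cite{AG23} avoid condition numbers by using quantum search in place of linear system solvers, but their speedup is for LPs with $n\gg m$.

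We remove the hypothesis in the setting of smoothed analysis \cite{ST04}. As in \cite{KS06}, the constraint matrix is not perturbed, so it keeps its sparsity and structure.

\begin{definition}\label{def:smooth}
Let $\A$ with $\norm{\A}\le1$ and $(\bar c,\bar B)$ be arbitrary. The $\xi$-smoothed instance has constraints $\A$ and data $(c,B)=(\bar c,\bar B)+\frac{\xi}{\sqrt N}\,g$, where $g$ is a standard Gaussian vector in the space of pairs.
\end{definition}

The noise has norm about $\xi$. In \cite{KP18} a perturbation of this size is a by-product of tomography. Here it is part of the input, and we solve the given instance to arbitrary precision.

\subsection{Our techniques and results}

We use the QRAM model of \cite{KP18} and count classical arithmetic operations at unit cost. Let $T_\A\ge N$ be the time for a classical product with $\A$ or $\A^T$, and let $\mu\ge 1$ be the cost of a block encoding of $\A$ (Section \ref{sec:qram}). One can always take $T_\A=O(\nnz(\A)+N)$ and $\mu\le\sqrt m$. If $\A$ has at most $s$ nonzero entries in each row and column, then $\mu\le\sqrt s$.

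\begin{theorem}\label{thm:main}
There is a quantum algorithm that, given an instance, $R>0$ and $\epsilon\in(0,1/2)$, either reports correctly that no optimal pair has norm at most $R$, or outputs classical $x$ and $S,Y\succ0$ with
\begin{equation}\label{eq:out}
\Tr(SY)\le\epsilon R^2,\qquad \norm{(c-\A^TY,\ \A x-B-S)}\le\epsilon R .
\end{equation}
On a $\xi$-smoothed instance with $\rho=R/\xi\ge1$, its expected running time is
\[
\Ot\big(\sqrt n\,(T_\A+\mu\rho N)\big)\ \text{ for LPs},\qquad
\Ot\big(\sqrt n\,(T_\A+(\mu+\sqrt n)\rho N)\big)\ \text{ for SDPs}.
\]
Let $\mathcal E$ be the event that an optimal pair of norm at most $R$ exists, and let $d$ be the distance from the output $(x,Y)$ to the set of optimal pairs. Then $\E[1_{\mathcal E}\,d]=\Ot(R\sqrt{\epsilon\rho N})$.
\end{theorem}

The notation $\Ot$ hides powers of the logarithms of $N$, $\rho$, $1/\epsilon$ and $2+\norm{(\bar c,\bar B)}/R$. For LPs the algorithm finds the exact optimal basis (Corollary \ref{cor:lp}). The table gives three cases, where ``sparse'' means $s=\Ot(1)$.
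\begin{center}
\begin{tabular}{lll}
\hline
 & Theorem \ref{thm:main} & Classical (worst case)\\ \hline
LP, $m=\Theta(n)$, sparse & $\rho n^{1.5}$ & $n^{2.25}$\\
SDP, $m=\Theta(n^2)$, sparse & $\rho n^{3}$ & $n^{4.5}$\\
SDP, $m=\Theta(n^2)$, general & $\sqrt n\nnz(\A)+\rho n^{3.5}$ & $n^{4.5}$\\ \hline
\end{tabular}
\end{center}

One may suspect that so much noise also makes the problem easy for classical iterative methods. Our second result rules this out for LPs.

\begin{theorem}\label{thm:lower}
There is a distribution of smoothed LPs with $n=4m$ and the following properties. With probability $1-O(1/n)$ we have $\norm\A\le1$, and there is a unique optimal pair, of norm $O(\xi\sqrt{\log n})$. Any classical randomized algorithm that makes at most $m-3$ adaptive products with $\A$ and $\A^T$ finds this pair to within $n^{-20}$ with probability only $O(1/n)$.
\end{theorem}

Since $m$ products reveal all of $\A$, the bound is essentially exact. Thus, when $\A$ is a black box with $T_\A=\Ot(n)$ and $\mu=\Ot(1)$, the classical time is $\Omega(n^2)$ and the quantum time is $\Ot(n^{1.5})$.

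The proof of Theorem \ref{thm:main} does not show that the Newton matrices are well conditioned. By Theorem \ref{thm:lower} they cannot be. We show that they have few small singular values. The derivative of a central path point with respect to $(-c,B)$ is the inverse Newton matrix, and the point is a monotone function of $(-c,B)$. A bounded monotone map cannot expand many directions on a set of large Gaussian measure. A volume comparison then shows that on average only $O(\rho Nt)$ singular values lie below $t$ (Section \ref{sec:analysis}). For the suitably scaled Newton matrix $J$, this gives the nuclear norm bound $\E\norm{J^{-1}}_*=\Ot(\rho N)$.

To use this bound, we read out the Newton step at a cost proportional to $\norm{J^{-1}}_*$, in place of the usual $N\norm{J^{-1}}$ (Section \ref{sec:tom}). We first learn a few random linear measurements of the solution and append them as equations. This improves the conditioning, so that we can afford twice as many measurements, and we repeat.

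The closest earlier analysis is that of Dunagan, Spielman and Teng \cite{DST11}. It perturbs the constraint matrix too, and bounds the expected logarithm of Renegar's condition number, which controls the number of iterations. A quantum solver pays for the singular values themselves, so it needs a different estimate. Ours is analogous to Wegner's bound on the density of states \cite{W81}, and uses the geometry of monotone maps from \cite{M62,AA99}. The readout combines the interference test of \cite{KP18}, sketching \cite{AC09,CNW16} and iterative refinement \cite{MFT22}. Sketching is also used classically to remove outlying singular values \cite{DY24}.

Our result is a smoothed one and gives no speedup in the worst case. It also gives none for fully dense unstructured constraints, because of the $\Ot(\sqrt n)$ classical products.

Sections \ref{sec:prelim} and \ref{sec:qram} collect the tools, and Section \ref{sec:tom} gives the readout procedure. Section \ref{sec:ipm} describes the path following method and Section \ref{sec:analysis} analyzes its Newton matrices. Sections \ref{sec:qipm} and \ref{sec:lower} prove Theorems \ref{thm:main} and \ref{thm:lower}.

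\section{Preliminaries}\label{sec:prelim}

We write $\norm M$, $\norm M_F$ and $\norm M_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_j(M)$ for the singular values. Pairs $w=(x,Y)$ have norm $\norm w^2=\norm x^2+\norm Y_F^2$, and we identify them isometrically with vectors in $\R^N$. A map $w(\cdot)$ is \emph{monotone} if $\ip{w(h)-w(h')}{h-h'}\ge0$ for all $h,h'$ in its domain.

Let $N$ be a power of two and $1\le k\le N$. A \emph{$k$-sketch} is a random matrix $G=q^{-1/2}\Pi\mathsf HD$. Here $D$ is a diagonal matrix of random signs, $\mathsf H$ is the orthogonal Hadamard matrix, and $\Pi$ keeps each row independently with probability $q=\min(1,Ck\ln^2N/N)$, for a large constant $C$.

\begin{fact}\label{fact:sketch}
Let $W$ be a fixed matrix with $N$ rows, $\norm W\le1$ and $\norm W_F^2\le k$. With probability $1-N^{-2}$, a $k$-sketch $G$ has between $1$ and $2qN$ rows and satisfies $\norm{W^T(G^TG-I)W}\le1/2$.
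\end{fact}

This is standard \cite{AC09,CNW16}. With high probability every row of $\mathsf HDW$ has squared norm $O(k\ln N/N)$, and the matrix Bernstein inequality then applies to the sampled rows.

For a strictly convex $f$ with Hessian $H(w)$, the local norms are $\norm u_w=\norm{H(w)^{1/2}u}$ and $\norm u_w^*=\norm{H(w)^{-1/2}u}$.

\begin{fact}[{\cite[Section 4.1]{N04}}]\label{fact:sc}
Let $f$ be self-concordant, let $w$ be in its domain, and let $d=\norm{w'-w}_w$.
\begin{enumerate}
\item If $w'$ is in the domain, then $\ip{\nabla f(w')-\nabla f(w)}{w'-w}\ge d^2/(1+d)$.
\item If $d<1$, then $w'$ is in the domain, $(1-d)^2H(w)\preceq H(w')\preceq(1-d)^{-2}H(w)$, and
$\norm{\nabla f(w')-\nabla f(w)-H(w)(w'-w)}_w^*\le d^2/(1-d)$.
\end{enumerate}
\end{fact}

\section{Quantum linear system solvers and QRAM data structures}\label{sec:qram}

A block encoding of $M$ with normalization $\alpha$ is a unitary whose top left block is $M/\alpha$. We say that $M$ has \emph{access cost} $T\ge1$ if, for every $\delta$, a block encoding with normalization $\mathrm{polylog}(N)$ can be implemented to error $\delta$ in time $T\,\mathrm{polylog}(N/\delta)$. Up to logarithmic factors, access costs add when we form sums, block matrices, or products and tensor products of a constant number of factors \cite{GSLW19}.

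\begin{theorem}[\cite{KP17,CGJ19,GSLW19}]\label{thm:ds}
A vector $v\in\R^N$ can be stored in QRAM in time $\Ot(N)$ so that the state $\ket v$ can be prepared in time $\Ot(1)$. A matrix $M$ with $\norm M\le1$ and dimensions at most $N$ can be stored in time $\Ot(\nnz(M)+N)$ so that it has access cost $\max(1,\min(\norm M_F,\sqrt{s_1(M)s_1(M^T)}))$. Here $s_1$ is the largest $\ell_1$ norm of a row.
\end{theorem}

In particular a diagonal contraction has access cost $1$, and an $n\times n$ orthogonal matrix has access cost $\sqrt n$.

\begin{theorem}[\cite{CGJ19,C22}]\label{thm:qlsa}
Let $M$ be invertible with access cost $T$, let $\kappa\ge\max(1,\norm{M^{-1}})$ be given, and let $v\neq0$ be stored in QRAM. A state within trace distance $\delta$ of $\ket{M^{-1}v}$ can be prepared in time $T\kappa\,\mathrm{polylog}(N\kappa/\delta)$.
\end{theorem}

\section{Tomography for solutions of linear systems}\label{sec:tom}

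Reading an $N$-dimensional state takes $\widetilde\Theta(N)$ preparations \cite{KP18,ACGN}, and each preparation by Theorem \ref{thm:qlsa} costs $\kappa$. We avoid this product by changing the system as we learn the solution.

\begin{theorem}\label{thm:solve}
Let $J\in\R^{N\times N}$ be invertible with $\norm J\le1$. Suppose that $J$ has access cost $T_q$ and that a classical product with $J$ takes time $T_c\ge N$. Given $v$ and $\eta\in(0,1)$, one can compute a classical vector $\hat u$ with $\norm{J\hat u-v}\le\eta\norm v$ in expected time
\[
(T_c+T_q\norm{J^{-1}}_*)\,\mathrm{polylog}(\norm{J^{-1}}_*/\eta).
\]
The output is always correct, and no bound on $\norm{J^{-1}}_*$ is needed in advance.
\end{theorem}

By padding with an identity block we may assume that $N=2^\ell$ and that $N$ exceeds a large constant. Note that $\norm{J^{-1}}_*\ge N$. Algorithm \ref{alg:tom} halves a known bound on the error.

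\begin{algorithm}[H]
\caption{Readout at doubling scales.}\label{alg:tom}
\textbf{Require:} $v$, and bounds $K\ge\norm{J^{-1}}_*$ and $\beta\ge\norm{J^{-1}v}$.
\begin{enumerate}
\item Set $F_0=J$, $v_0=v$ and $\gamma=1/(4\ell+4)$. Let $u_j$ denote the minimizer of $\norm{F_ju-v_j}$.
\item For $j=0,\dots,\ell$:
\begin{enumerate}
\item Set $t_j=2^j/K$ and draw a fresh $2^j$-sketch $G_j$.
\item Compute $a_j$ with $\norm{a_j-G_ju_j}\le\gamma\beta$, using Lemma \ref{lem:level}.
\item Set $F_{j+1}=\binom{F_j}{t_jG_j}$ and $v_{j+1}=\binom{v_j}{t_ja_j}$.
\end{enumerate}
\item Output $G_\ell^Ta_\ell$.
\end{enumerate}
\end{algorithm}

Let $P_j=J^TJ+t_j^2I$. The matrix $W=t_jP_j^{-1/2}$ has $\norm W\le1$ and
\[
\norm W_F^2=\sum_i\frac{t_j^2}{\sigma_i(J)^2+t_j^2}\le\sum_i\frac{t_j}{2\sigma_i(J)}\le2^j .
\]
We apply Fact \ref{fact:sketch} to $W$, and to the direction of $u_j$, which is determined before $G_j$ is drawn. With probability $1-O(\ell/N^2)$, every $G_j$ has $\Ot(2^j)$ rows and
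\begin{equation}\label{eq:sketch}
J^TJ+t_j^2G_j^TG_j\succeq\tfrac12P_j,\qquad t_j^2G_j^TG_j\preceq\tfrac32P_j,\qquad\norm{G_ju_j}^2\le\tfrac32\norm{u_j}^2 .
\end{equation}
We assume this in the next two lemmas. It implies
\begin{equation}\label{eq:F}
F_{j+1}^TF_{j+1}\succeq\tfrac12P_j,\qquad F_j^TF_j\succeq\tfrac18P_j .
\end{equation}
For $j=0$ the second inequality holds because $\sigma_{\min}(J)\ge t_0$.

\begin{lemma}\label{lem:drift}
Suppose that step 2(b) succeeds at all levels below $j$. Then $\norm{u_j-J^{-1}v}\le\sqrt2j\gamma\beta$ and $\norm{F_ju_j-v_j}\le t_j\gamma\beta$.
\end{lemma}

\begin{proof}
Let $e_i=a_i-G_iu_i$. If $e_i$ were zero, $u_i$ would also solve the least squares problem at level $i+1$. By linearity $u_{i+1}-u_i=F_{i+1}^+\binom{0}{t_ie_i}$, which has norm at most $\sqrt2\norm{e_i}$ by \eqref{eq:F}. This gives the first bound. Taking $u_i$ as a candidate at level $i+1$ shows that the squared residual grows by at most $t_i^2\norm{e_i}^2$. The second bound follows since $\sum_{i<j}t_i^2\le t_j^2$.
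\end{proof}

\begin{lemma}\label{lem:level}
Under the same assumption, step 2(b) at level $j$ can be carried out in time $\Ot(KT_q)$ with failure probability $N^{-2}$.
\end{lemma}

\begin{proof}
Write $F,G,t$ for $F_j,G_j,t_j$. Let $G$ have $p$ rows and sampling rate $q$. Since $K\ge N$, we have $t\le2^j/N\le q\le\sqrt q$. Consider the following square system in the unknowns $(r,u,a,z)$, where $a,z\in\R^p$:
\begin{equation}\label{eq:aug}
tr+Fu=v_j,\qquad F^Tr=0,\qquad\sqrt q\,(Gu-a)=0,\qquad z=\beta\mathbf 1/\sqrt p .
\end{equation}
Its matrix has $O(\ell)$ nonzero blocks. Up to transposition and a scalar of modulus at most one, each block is $J$, an identity, or of the form $\Pi\mathsf HD$. Once the signs and sampled indices are stored, its access cost is therefore $\Ot(T_q)$.

We bound the inverse. Let $\Sigma=(F^TF)^{-1}$. For a general right-hand side $(b_1,b_2,b_3,b_4)$ the solution is
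\[
u=\Sigma F^Tb_1-t\Sigma b_2,\quad r=t^{-1}(I-F\Sigma F^T)b_1+F\Sigma b_2,\quad a=Gu-b_3/\sqrt q,\quad z=b_4 .
\]
We have $\norm{F\Sigma^{1/2}}=1$. By \eqref{eq:sketch} and \eqref{eq:F}, $\norm{\Sigma^{1/2}}\le\sqrt8/t$ and $\norm{G\Sigma^{1/2}}\le\sqrt{12}/t$. So the inverse has norm $O(1/t)$, and Theorem \ref{thm:qlsa} prepares the solution state of \eqref{eq:aug} in time $\Ot(T_q/t)$, with negligible error.

That solution has $u=u_j$, $a=Gu_j$ and $r=(v_j-Fu_j)/t$. By Lemma \ref{lem:drift} and \eqref{eq:sketch}, its squared norm $Q$ lies in $[\beta^2,8\beta^2]$. Measuring the state gives an outcome in the $z$ block with probability $\pi_0=\beta^2/Q\ge1/8$.

On other copies, apply a Hadamard gate between the $a$ and $z$ blocks before measuring. The outcome $(\pm,i)$ has probability $(z_i\pm a_i)^2/(2Q)$. Let $X$ be $\pm$ the $i$th unit vector on this outcome, and $0$ on outcomes in the other blocks. Then
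\[
\norm X\le1,\qquad a=\frac{\beta\sqrt p}{2\pi_0}\,\E X .
\]
By the bounded differences inequality, $L$ samples determine $\pi_0$ and $\E X$ to Euclidean error $O(\sqrt{\log N/L})$ with the required probability. Hence $L=O(p\log N/\gamma^2)=\Ot(2^j)$ copies suffice. They cost $\Ot(2^jT_q/t)=\Ot(KT_q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solve}]
At level $\ell$ we have $q=1$, so $G_\ell$ is orthogonal. By Lemma \ref{lem:drift}, the output of Algorithm \ref{alg:tom} is within $(\sqrt2\ell+1)\gamma\beta\le\beta/2$ of $J^{-1}v$. The failure probability can be lowered to any $\delta$ by replacing $\ln N$ with $\ln(N/\delta)$ in the sketch and sample sizes.

Start with $\hat u=0$ and $\beta=K\norm v$. Compute the residual $v-J\hat u$ classically, apply Algorithm \ref{alg:tom} to it, add the result to $\hat u$, and halve $\beta$. If $K\ge\norm{J^{-1}}_*$, then after $\lceil\log_2(K/\eta)\rceil$ rounds the residual is at most $\eta\norm v$ with probability $9/10$.

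We make this attempt for $K=N,2N,4N,\dots$, each time with a limit of $\Ot(T_c+KT_q)$ steps, and stop when the residual is small enough. The limits roughly double, and once $K$ is large enough each attempt fails with probability at most $1/10$. The expected total time is thus a convergent geometric series.
\end{proof}

\section{The classical interior point method}\label{sec:ipm}

We use a short step method for a monotone equation, in the manner of \cite[Chapter 7]{NN94}. A quadratic regularizer makes the path exist for all data and supplies an initial point. We multiply $(c,B)$, $R$ and $\xi$ by a common factor so that $R=\sqrt n$. This changes neither $\rho$ nor the guarantee \eqref{eq:out}.

\subsection{The central path}

For $w=(x,Y)$ define
\[
\M w=(-\A^TY,\ \A x),\qquad h=(-c,B),\qquad f(w)=\tfrac12\norm w^2-\log\det Y .
\]
The operator $\M$ is skew-symmetric with $\norm\M\le1$. The function $f$ is self-concordant and its Hessian satisfies $H(w)\succeq I$. A pair $w^*$ is optimal exactly when $\M w^*-h=(0,S^*)$ with $S^*,Y^*\succeq0$ and $\Tr(S^*Y^*)=0$. For $\tau>0$ let
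\[
\Phi_\tau(w)=\tau^{-1}(\M w-h)+\nabla f(w).
\]
This operator is maximal monotone and strongly monotone, so it has a unique zero $w_\tau$ \cite{M62}. These zeros form the central path. We measure proximity to it by $\lambda(w,\tau)=\norm{\Phi_\tau(w)}_w^*$.

\begin{claim}\label{cl:norm}
If there is an optimal pair with $\norm{w^*}\le\sqrt n$, then $\norm{w_\tau}\le2\sqrt n$ for all $\tau>0$.
\end{claim}

\begin{proof}
Let $w=w_\tau$. By skew-symmetry, $\ip{\M w-h}{w-w^*}=\ip{\M w^*-h}{w-w^*}=\Tr(S^*Y)\ge0$. Therefore
\[
0\ge\ip{\nabla f(w)}{w-w^*}=\norm w^2-\ip w{w^*}-n+\Tr(Y^{-1}Y^*)\ge\norm w^2-\sqrt n\norm w-n.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:close}
If $\lambda(w,\tau)\le1/10$, then $\norm{w-w_\tau}\le\norm{w-w_\tau}_w\le1/9$.
\end{claim}

\begin{proof}
Let $d=\norm{w-w_\tau}_w$. Skew-symmetry and Fact \ref{fact:sc} give
\[
d/10\ge\ip{\Phi_\tau(w)}{w-w_\tau}=\ip{\nabla f(w)-\nabla f(w_\tau)}{w-w_\tau}\ge d^2/(1+d).\qedhere
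\]
\end{proof}

\subsection{The Newton linear system}

The Newton system at $(w,\tau)$ is $(\M+\tau H(w))\Delta=-\tau\Phi_\tau(w)$. We call $\Delta$ an \emph{accurate step} if its error $e=(\tau^{-1}\M+H(w))\Delta+\Phi_\tau(w)$ satisfies $\norm e_w^*\le1/400$. Put $\theta=1/(60\sqrt n)$.

\begin{lemma}\label{lem:step}
Let $\lambda(w,\tau)\le1/50$, $\norm w\le3\sqrt n$ and $\tau'=\tau/(1+\theta)$. Then $\lambda(w,\tau')\le1/10$, and every accurate step $\Delta$ at $(w,\tau')$ gives $\lambda(w+\Delta,\tau')\le1/50$.
\end{lemma}

\begin{proof}
We have $\Phi_{\tau'}=(1+\theta)\Phi_\tau-\theta\nabla f$ and $\norm{\nabla f(w)}_w^*\le\norm w+\sqrt n\le4\sqrt n$. So $\lambda(w,\tau')\le(1+\theta)/50+1/15\le1/10$.

Since $\ip\Delta{\M\Delta}=0$, we have $\norm\Delta_w^2=\ip\Delta{e-\Phi_{\tau'}(w)}$, and so $d=\norm\Delta_w\le0.1025$. Moreover
\[
\Phi_{\tau'}(w+\Delta)=e+\nabla f(w+\Delta)-\nabla f(w)-H(w)\Delta .
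\]
Fact \ref{fact:sc} gives $\lambda(w+\Delta,\tau')\le\frac1{1-d}\big(\frac1{400}+\frac{d^2}{1-d}\big)<\frac1{50}$.
\end{proof}

\subsection{The initial point and the output}\label{sec:init}

The point $w=(0,I)$ has $\nabla f(w)=0$. So $\lambda(w,\tau)\le1/50$ whenever $\tau\ge50(\sqrt n+\norm h)$.

At the other end, suppose that $\lambda(w,\tau)\le1/50$, $\norm w\le3\sqrt n+1/2$ and $\tau\le\epsilon/4$. Let $u=H(w)^{-1}\Phi_\tau(w)$, let $U$ be its matrix part, and set
\begin{equation}\label{eq:S}
S=\tau\,(Y^{-1}+Y^{-1}UY^{-1}).
\end{equation}
Both $\norm u$ and $\norm{Y^{-1/2}UY^{-1/2}}_F$ are at most $1/50$. Hence $S\succ0$ and $\Tr(SY)\le2\tau n$. The equation $H(w)u=\Phi_\tau(w)$ rearranges to $\M w-h-(0,S)=\tau(u-w)$, and this has norm at most $4\tau\sqrt n$. So \eqref{eq:out} holds.

\section{Analysis of the Newton matrices}\label{sec:analysis}

Let $Z(w,\tau)=(\M+\tau H(w))^{-1}$ be the inverse Newton matrix. The next theorem bounds it uniformly on a neighborhood of the path. This matters because the iterates depend on the noise and on measurement outcomes.

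\begin{theorem}\label{thm:cond}
Fix $\tau>0$. Let $K_\tau$ be the supremum of $\norm{Z(w,\tau)}_*$ over all $w$ with $\norm w\le3\sqrt n$ and $\lambda(w,\tau)\le1/10$, or $0$ if there is no such $w$. For every $\xi$-smoothed instance,
\[
\E K_\tau\le3N+75\rho N\max(0,\ln(1/\tau)).
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:cond}}

The main step concerns arbitrary monotone maps.

\begin{lemma}\label{lem:density}
Let $w:\R^N\to\R^N$ be monotone and continuously differentiable, with $\norm{w(\cdot)}\le R_0$ everywhere. Let $h=\bar h+\sigma g$, where $g$ is standard Gaussian. Then for every $t>0$,
\[
\E\,\#\{j:\sigma_j(Dw(h))\ge1/t\}\le5tR_0\sqrt N/\sigma .
\]
\end{lemma}

\begin{proof}
Let $a=tR_0\sqrt N/\sigma$. We may assume $a\le N$, as the bound is trivial otherwise. Write $Z=Dw(h)$, and let $k$ be the number of its singular values that are at least $1/t$. Monotonicity gives $Z+Z^T\succeq0$. Hence $\det(I+tZ)>0$ and
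\[
\det(I+tZ)^2=\det\big(I+t(Z+Z^T)+t^2Z^TZ\big)\ge\det(I+t^2Z^TZ)\ge2^k .
\]
Monotonicity also makes the map $h\mapsto h+tw(h)$ injective. Let $p$ be the density of $h$. By a change of variables,
\[
\E\left[\det(I+tZ)\,\frac{p(h+tw(h))}{p(h)}\right]=\int\det(I+tZ)\,p(h+tw(h))\,dh\le1 .
\]
Jensen's inequality now gives
\[
\frac{\ln2}2\,\E k\le\E\ln\frac{p(h)}{p(h+tw(h))}
=\E\left[\frac t\sigma\ip g{w(h)}+\frac{t^2\norm{w(h)}^2}{2\sigma^2}\right]\le a+\frac{a^2}{2N}\le\frac{3a}2 .
\]
The lemma follows since $3/\ln2<5$.
\end{proof}

The next lemma transfers bounds from the path to nearby points. It loses only a constant factor, however ill conditioned the matrices are.

\begin{lemma}\label{lem:stable}
Let $P,P'\succ0$, $Z=(\M+P)^{-1}$ and $Z'=(\M+P')^{-1}$. Then
\begin{equation}\label{eq:sym}
ZPZ^T=Z^TPZ=\tfrac12(Z+Z^T).
\end{equation}
If $\frac12P\preceq P'\preceq2P$, then $\norm{Z'}_*\le3\norm Z_*$.
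\end{lemma}

\begin{proof}
Equation \eqref{eq:sym} follows from $Z^{-1}+Z^{-T}=2P$. It gives $\norm{P^{1/2}Z}_F^2=\Tr Z\le\norm Z_*$, and likewise $\norm{Z'P'^{1/2}}_F^2\le\norm{Z'}_*$.

Let $X=P'^{-1/2}P^{1/2}$. Its singular values lie in $[1/\sqrt2,\sqrt2]$, so $\norm{X-X^{-T}}\le1$. We have
\[
Z'-Z=Z'(P-P')Z=(Z'P'^{1/2})(X-X^{-T})(P^{1/2}Z).
\]
Therefore $\norm{Z'-Z}_*\le\sqrt{\norm{Z'}_*\norm Z_*}\le\frac12(\norm{Z'}_*+\norm Z_*)$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
The map $h\mapsto w_\tau$ is unbounded, so we modify it outside the region of interest. Choose a convex nondecreasing $C^2$ function $\phi$ on $[0,25n)$ that vanishes on $[0,16n]$ and tends to infinity at $25n$. Let $\tilde f(w)=f(w)+\phi(\norm w^2)$.

The operator $\M+\tau\nabla\tilde f$ is maximal monotone and $\tau$-strongly monotone. It therefore has an inverse $\tilde w$, defined on all of $\R^N$, which is monotone and bounded by $5\sqrt n=5R$. By the inverse function theorem, $\tilde w$ is $C^1$ with $D\tilde w=(\M+\tau\nabla^2\tilde f(\tilde w))^{-1}$. In particular $\norm{D\tilde w}\le1/\tau$. Lemma \ref{lem:density} with $R_0=5R$ and $\sigma=\xi/\sqrt N$ gives
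\[
\E\norm{D\tilde w(h)}_*=\int_0^{1/\tau}\E\,\#\{j:\sigma_j(D\tilde w(h))\ge s\}\,ds\le N+25\rho N\max(0,\ln(1/\tau)).
\]

Let $w$ be as in the theorem. By Claim \ref{cl:close}, $\norm{w_\tau}<4\sqrt n$. So $\tilde w(h)=w_\tau$ and $D\tilde w(h)=Z(w_\tau,\tau)$. By the same claim and Fact \ref{fact:sc}, $H(w)$ and $H(w_\tau)$ agree within a factor $(9/8)^2$. Lemma \ref{lem:stable} gives $K_\tau\le3\norm{D\tilde w(h)}_*$.
\end{proof}

\section{The quantum interior point method}\label{sec:qipm}

\subsection{A quantum Newton linear system solver}

The Newton matrix has very large singular values as well as small ones. An explicit scaling removes the large ones. Write $H=H(w)$ and $Z=Z(w,\tau)$, and define
\[
E=(I+\tau H)^{-1},\qquad J=E(\M+\tau H)=E\M+I-E .
\]
Then $\norm J\le2$. From $Z(\M+\tau H)=I$ we obtain
\begin{equation}\label{eq:J}
J^{-1}=Z(I+\tau H)=I+Z(I-\M),\qquad\norm{J^{-1}}_*\le N+2\norm Z_* .
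\end{equation}
Let $\mu'=\mu$ for LPs and $\mu'=\mu+\sqrt n$ for SDPs.

\begin{lemma}\label{lem:newton}
If $\norm w\le3\sqrt n$ and $\lambda(w,\tau)\le1/10$, an accurate step can be computed in expected time $T_\A+\mu'(N+K_\tau)$, up to factors polylogarithmic in $N+\norm h+1/\tau$.
\end{lemma}

\begin{proof}
For LPs, $E$ is a diagonal contraction and has access cost $1$.

For SDPs, compute $Y=V\operatorname{diag}(y)V^T$ classically, in time $n^{\omega+o(1)}$ \cite{BGKS}. The operator $E$ is the scalar $1/(1+\tau)$ on the $x$ part. On the matrix part it is the restriction to symmetric matrices of $(V\otimes V)\Lambda(V\otimes V)^T$, where $\Lambda$ is diagonal with entries $(1+\tau+\tau/(y_iy_j))^{-1}$. Storing $V$ and $\Lambda$ takes time $\Ot(n^2)$ and gives $E$ access cost $\sqrt n$. A classical product with $E$ takes time $n^{\omega+o(1)}=O(\sqrt nN)$.

In both cases $J$ has access cost $O(\mu')$, and a classical product with $J$ takes time $O(T_\A+\mu'N)$.

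The Newton system is equivalent to $J\Delta=v$, where $v=-\tau E\Phi_\tau(w)$. Since $\norm{\tau EH^{1/2}}\le1$, we have $\norm v\le1$. The error of any $\Delta$ is $e=\tau^{-1}E^{-1}(J\Delta-v)$, so
\[
\norm e_w^*\le(\tau^{-1}+\norm H^{1/2})\,\norm{J\Delta-v}.
\]
On the path we have $Y_\tau^{-1}=Y_\tau+(\A x_\tau-B)/\tau$. With Claim \ref{cl:close}, this bounds $\norm H$ by a polynomial in $n$, $\norm h$ and $1/\tau$. So an inverse polynomial $\eta$ suffices in Theorem \ref{thm:solve}, applied to $J/2$. The time bound follows from \eqref{eq:J}.
\end{proof}

An exact eigendecomposition is not needed. It is enough to decompose a matrix $\widetilde Y$ within a factor $1\pm10^{-4}$ of $Y$, use it in the Hessian, and solve to error $1/1000$. The change of Hessian adds less than $1/1000$ to $\norm e_w^*$, and it fits within the factor $2$ allowed by Lemma \ref{lem:stable}. The same substitution can be made in $u$ and in the second term of \eqref{eq:S}.

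\subsection{A quantum interior point method for SDPs}

\begin{algorithm}[H]
\caption{Quantum interior point method.}\label{alg:qipm}
\textbf{Require:} An instance scaled so that $R=\sqrt n$, and $\epsilon$. Let $\tau_i=(1+\theta)^{-i}$ for $i\in\mathbb Z$.
\begin{enumerate}
\item Set $w=(0,I)$, and let $i$ be the largest integer with $\tau_i\ge50(\sqrt n+\norm h)$.
\item While $\tau_i>\epsilon/4$:
\begin{enumerate}
\item If $\norm w>3\sqrt n$, report that no optimal pair has norm at most $R$, and stop.
\item Increase $i$ by one and compute an accurate step $\Delta$ at $(w,\tau_i)$ by Lemma \ref{lem:newton}.
\item Set $w\leftarrow w+\Delta$.
\end{enumerate}
\item Output $w=(x,Y)$ and the matrix $S$ of \eqref{eq:S}.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Correctness.} By Section \ref{sec:init} and Lemma \ref{lem:step}, $\lambda(w,\tau_i)\le1/50$ holds before and after each iteration. If the algorithm stops in step 2(a), then $\norm{w_{\tau_i}}>2\sqrt n$ by Claim \ref{cl:close}, and the report is correct by Claim \ref{cl:norm}. Otherwise Section \ref{sec:init} gives \eqref{eq:out}.

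\emph{Running time.} There are $\Ot(\sqrt n)$ iterations. The numbers $\tau_i$ do not depend on the noise, so Theorem \ref{thm:cond} applies to each of them. By Lemma \ref{lem:newton}, each iteration has expected cost $\Ot(T_\A+\mu'\rho N)$. In the logarithmic factors we may replace $\norm h$ by $\norm{(\bar c,\bar B)}+RN/\epsilon$. Indeed, the event $\norm g>N/\epsilon$ contributes negligibly, by the Gaussian tail bound and the deterministic bound $K_\tau\le N/\tau$.

\emph{Distance to the optimum.} An accurate step equals $\tau Z(e-\Phi_\tau(w))$. Equation \eqref{eq:sym} gives $\norm{Z(\tau H)^{1/2}}^2\le\norm Z$. Hence the step at $\tau_i$ has norm at most $\sqrt{\tau_iK_{\tau_i}}$.

Imagine that the loop continues forever. On $\mathcal E$ it never stops in step 2(a). The steps after the actual output have expected total length at most
\[
\sum_{i:\ \tau_i\le\epsilon/4}\sqrt{\tau_i\,\E K_{\tau_i}}=\Ot\big(\sqrt n\sqrt{\epsilon\rho N}\big).
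\]
So on $\mathcal E$ the iterates converge almost surely. They satisfy \eqref{eq:out} with $\epsilon$ tending to zero, so the limit is an optimal pair. Since $R=\sqrt n$, this is the claimed bound.
\end{proof}

We give two situations in which $\rho$ is small with high probability.

First, consider a covering LP $\min\{\mathbf 1^Tx\mid Mx\ge\mathbf 1,\ x\ge0\}$, where $M$ is a $0/1$ matrix with between one and $O(1)$ ones in each row and column. Perturb every cost and right-hand side with standard deviation $\sigma\le1/(4\sqrt{\ln n})$. With high probability all perturbations are at most $1/2$, and then all optimal primal and dual variables are $O(1)$. So $\rho=O(1/\sigma)$ and the running time is $\Ot(n^{1.5}/\sigma)$.

Second, consider an SDP with orthonormal $A^{(k)}$. Suppose that it has a feasible pair with $\norm{x_0}=O(n)$, with $Y_0\succeq I$ and slack $S_0\succeq I$, and with $\Tr(S_0Y_0)=O(n)$. Let $\xi$ be a small constant times $\sqrt n$. With high probability the perturbed instance has such a pair with $I/2$ in place of $I$. For that pair, the identity $\ip{S^*-S_0}{Y^*-Y_0}=0$ gives $\Tr S^*+\Tr Y^*=O(n)$. So $\rho=O(\sqrt n)$, and for sparse constraints the running time is $\Ot(n^{3.5})$.

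\subsection{Linear programs}

For LPs we write the data as $A\in\R^{n\times m}$ and $b\in\R^n$, the dual variable as $y$, and the slack as $s=Ax-b$. We assume that $A$ has rank $m$. Since $(b,c)$ has a density, an optimal pair, when it exists, is almost surely unique and nondegenerate. That is, there is a set $\mathcal I$ of $m$ rows, the \emph{optimal basis}, such that $A_{\mathcal I}$ is invertible, $y^*$ has support $\mathcal I$, and $s^*$ has the complementary support.

\begin{lemma}\label{lem:margin}
Let $\sigma=\xi/\sqrt N$ and $\gamma>0$. The probability that there is an optimal pair with some $s_i^*$ or $y_i^*$ in $(0,\gamma]$ is at most $n\gamma/\sigma$.
\end{lemma}

\begin{proof}
If $s_i^*>0$, then lowering $b_i$ by $t>0$ keeps the pair optimal and raises $s_i^*$ by $t$. So on each line in this direction, the data with a unique optimum and $s_i^*\in(0,\gamma]$ lie in an interval of length $\gamma$.

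Let $a_i$ be the $i$th row of $A$. If $y_i^*>0$, then adding $ta_i$ to $c$ and $t$ to $y_i^*$ preserves optimality. Since $\norm{a_i}\le1$, the same conclusion holds for $y_i^*$ on lines in direction $a_i$. Each of these $2n$ events has probability at most $\gamma/(\sqrt{2\pi}\sigma)$.
\end{proof}

\begin{corollary}\label{cor:lp}
Run Algorithm \ref{alg:qipm} on a smoothed LP with $\epsilon=(\delta/(\rho N))^{C}$, where $C$ is a large constant. The probability that $\mathcal E$ holds and the $m$ largest coordinates of $y$ do not form the optimal basis is at most $\delta$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:margin} with $\gamma=\delta\sigma/(2n)$. The last sum in the proof of Theorem \ref{thm:main} is $O(R\sqrt{\epsilon\rho N\ln(1/\epsilon)})$. By Markov's inequality, the probability that $\mathcal E$ holds and $\norm{y-y^*}\ge\gamma/2$ is at most $\delta/2$.
\end{proof}

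\section{A classical lower bound}\label{sec:lower}

We now prove Theorem \ref{thm:lower}. Let $n=4m$ and let $A$ have independent $\mathcal N(0,1/(4n))$ entries. Take $\bar c=0$, $\bar b=-4\sqrt{\ln n}\,\mathbf 1$ and $\xi=\sqrt N$, so that the noise is standard Gaussian. As in \cite{BHSW20}, we use the fact that the unqueried part of a Gaussian matrix stays Gaussian. If an algorithm succeeded, resampling one unqueried number would make the optimal basis nearly singular too often.

\begin{claim}\label{cl:bounded}
With probability $1-O(1/n)$, we have $\norm A\le1$ and there is an optimal pair of norm $O(\sqrt{n\log n})$.
\end{claim}

\begin{proof}
With this probability all $b_i$ lie in $[-6\sqrt{\ln n},-2\sqrt{\ln n}]$, $\norm c=O(\sqrt n)$, and $\norm A\le1$. In addition, for an absolute constant $C$ and all $x,y$,
\[
\norm x\le C\norm{(Ax)_-},\qquad\norm y\le C\big(\norm y_1/\sqrt n+\norm{A^Ty}\big),
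\]
where $(\cdot)_-$ is the negative part. The first bound follows from Gordon's min-max inequality \cite{G88}, because $\sqrt{n/2}-\sqrt m=\Omega(\sqrt n)$. The second is the robust null space property of order $\Omega(n)$ for Gaussian matrices \cite[Chapters 6 and 9]{FR13}.

The point $x=0$ is feasible, and every feasible $x$ has $\norm x\le C\norm b=O(\sqrt{n\log n})$. So an optimal pair exists. By duality, $2\sqrt{\ln n}\,\norm{y^*}_1\le-b^Ty^*=-c^Tx^*$. Hence $\norm{y^*}_1=O(n)$ and $\norm{y^*}=O(\sqrt n)$.
\end{proof}

Put $\eta=n^{-5}$. Let $\mathcal B$ be the event that there is a nondegenerate optimal pair with $\norm{w^*}\le n$ whose basis satisfies $\sigma_{\min}(A_{\mathcal I})\le\eta$.

\begin{claim}\label{cl:singular}
For every fixed $A$, $\Pr[\mathcal B]=O(n^4\eta^2)$.
\end{claim}

\begin{proof}
The map $h\mapsto w^*$ is monotone, since optimal pairs for $h$ and $h'$ satisfy $\ip{h-h'}{w-w'}=\ip s{y'}+\ip{s'}y\ge0$. So $h\mapsto h+tw^*$ is injective, where we take $t=n^{-2}$.

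On the open set of data with nondegenerate optimal basis $\mathcal I$, we have $x^*=A_{\mathcal I}^{-1}b_{\mathcal I}$ and $y^*_{\mathcal I}=A_{\mathcal I}^{-T}c$. The Jacobian determinant of our map there is $\det(I+t^2A_{\mathcal I}^{-1}A_{\mathcal I}^{-T})$, which is at least $t^2/\eta^2$ on $\mathcal B$. If also $\norm g\le n$, the shift by $tw^*$ lowers the Gaussian density by a factor of at most $e^2$. The image has measure at most one, so $\Pr[\mathcal B,\ \norm g\le n]\le e^2\eta^2/t^2$. Finally, $\Pr[\norm g>n]=e^{-\Omega(n^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The first assertion is Claim \ref{cl:bounded}. For the second we may assume that the algorithm is deterministic. Let $(\hat x,\hat y)$ be its output, and let $\mathcal I$ index the $m$ largest coordinates of $\hat y$. Append the two queries $A\hat x$ and $A_{\mathcal I}^T\hat y_{\mathcal I}$, for a total of at most $m-1$.

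Let $\mathcal V\subset\R^m$ and $\mathcal U\subset\R^n$ be the spans of the vectors multiplied by $A$ and by $A^T$. Write $\Pi$ for orthogonal projections. Given $(b,c)$ and the transcript, the block $\Pi_{\mathcal U^\perp}A\Pi_{\mathcal V^\perp}$ has its original Gaussian distribution. This follows from rotation invariance, by induction on the queries.

Using only the transcript, choose a unit vector $u$ supported on $\mathcal I$ and orthogonal to $\mathcal U$ and $A\mathcal V$. This imposes at most $m-1$ conditions, so $u$ exists. Conditionally, $A^Tu$ is a centered isotropic Gaussian vector in $\mathcal V^\perp$, independent of $\Pi_{u^\perp}A$.

The matrix $(\Pi_{u^\perp}A)_{\mathcal I}$ has rank less than $m$. Using only this matrix, choose a unit null vector $z$. Let $v$ be the unit vector along $\Pi_{\mathcal V^\perp}z$, or a fixed unit vector in $\mathcal V^\perp$ if that projection vanishes. Set $\zeta=u^TAv$. Conditioned on $(b,c)$, the transcript and $A-\zeta uv^T$, the number $\zeta$ has distribution $\mathcal N(0,1/(4n))$. Let $\zeta'$ be an independent sample from this distribution, and put
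\[
A'=A+(\zeta'-\zeta)uv^T .
\]
Then $(A',b,c)$ has the same distribution as $(A,b,c)$. The two matrices agree on all queries and on all rows outside $\mathcal I$. Also,
\begin{equation}\label{eq:z}
A_{\mathcal I}z=\zeta\ip vz\,u_{\mathcal I},\qquad A'_{\mathcal I}z=\zeta'\ip vz\,u_{\mathcal I}.
\end{equation}

Let $\mathcal S$ be the event that the following all hold for $(A,b,c)$:
\begin{itemize}
\item the output is within $\eta^4=n^{-20}$ of the optimal pair;
\item the conclusion of Claim \ref{cl:bounded} holds, and $\mathcal B$ does not;
\item the optimal pair is nondegenerate, and all nonzero $s_i^*$ and $y_i^*$ exceed $n^{-2}$.
\end{itemize}
By the two claims and Lemma \ref{lem:margin}, the success probability is at most $\Pr[\mathcal S]+O(1/n)$.

Suppose that $\mathcal S$ holds and that $\eta/2\le|\zeta'|\le\eta$. Then $\mathcal I$ is the optimal basis for $A$, $\norm{A_{\mathcal I}^{-1}}\le1/\eta$, and $0<|\zeta|\le1$. By \eqref{eq:z}, $\sigma_{\min}(A'_{\mathcal I})\le\eta$ and $v^TA_{\mathcal I}^{-1}u_{\mathcal I}=1/\zeta$. The Sherman--Morrison formula therefore gives
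\[
\norm{(A'_{\mathcal I})^{-1}}\le\eta^{-1}+|\zeta'-\zeta|\,|\zeta/\zeta'|\,\eta^{-2}\le5\eta^{-3}.
\]
Because of the appended queries, the residuals $A'_{\mathcal I}\hat x-b_{\mathcal I}$ and $(A'_{\mathcal I})^T\hat y_{\mathcal I}-c$ are the same as for $A$. So they have norm at most $\eta^4$. The primal and dual basic solutions of $A'$ at $\mathcal I$ are thus within $6\eta$ of $x^*$ and $y^*$. Since $6\eta<n^{-2}$, they form a nondegenerate optimal pair for $A'$. Hence $(A',b,c)$ satisfies $\mathcal B$.

The variable $\zeta'$ is independent of $\mathcal S$, and $\Pr[\eta/2\le|\zeta'|\le\eta]\ge\eta$. We conclude that $\eta\Pr[\mathcal S]\le\Pr[\mathcal B]=O(n^4\eta^2)$, that is, $\Pr[\mathcal S]=O(1/n)$.
\end{proof}

\end{document}
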